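# How Much of the Gain Is Real in a Self-Evolving LLM System?

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-evolving system that gates every update on one validation set gradually overfits that set. After $N$ rounds on $n$ tasks, its scores can be off by order $\sqrt{N/n}$. We ask how well an outside monitor, which cannot alter the loop and has no further tasks, can recover unseen-test accuracy from the per-item paired outcomes. For stochastic evaluation we determine the answer up to logarithmic factors: the minimax error is $\sqrt{Q/n}+N/n$, where $Q\le N$ bounds the total movement of an average task's success probability over all proposals. The rate is attained by reweighting the tasks at $O(n)$ cost per round. When $Q$ is bounded, the first $\sqrt n$ candidates are therefore scored nearly as accurately as on a fresh test set. This gives stopping and output rules with guarantees on unseen-test accuracy. The matching lower bound holds even for monitors that can inspect every task and artifact. With deterministic evaluation, no monitor improves on $\sqrt{N/n}$ by more than logarithmic factors.

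## 1 Introduction

Self-evolving LLM systems improve a prompt, skill or program by proposing an edit, comparing it with the incumbent on validation tasks, and keeping the winner. Yin, Liu and Qi (2026) ask when such a loop should stop on a fixed dataset and which artifact it should return. Their answer is a plug-and-play monitor that reads the paired outcomes and leaves the loop unchanged.

One of their motivations is that late updates may overfit. Their guarantees, however, concern gains on the validation set, and a loop can make such gains in round after round while its unseen-test accuracy stays constant. The usual remedies withhold tasks or replace the gate. Neither is open to a monitor attached to an existing loop. Two questions remain.

> **(i) Can the paired outcomes of an unmodified loop reveal unseen-test accuracy?**
>
> **(ii) How well can any monitor decide when to stop and what to output?**

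The key observation is that the gate acquires bias in close contests, where a few tasks decide the result. If evaluation is noisy, the observed margin lets us estimate how likely each task was to be decisive. Down-weighting the tasks that supported the decision then cancels the bias, without knowledge of any task's success probability.

We make three contributions. First, we construct corrected scores that hold simultaneously for all candidates of an arbitrary adaptive proposer, and derive stopping and output rules from them (Theorem 1 and Corollary 1). Second, we prove that their rate is minimax optimal up to logarithms (Theorem 2). Third, we prove that the improvement over raw scores is impossible without evaluation noise (Theorem 3).

## 2 Related work

**Reusing a validation set.** Description-length arguments bound the error after $N$ binary decisions by $O(\sqrt{N/n})$ (Dwork et al., 2015), and boosting attacks attain this order (Blum and Hardt, 2015). Y. Wang et al. (2026) and Chatterjee (2026) give certificates of this type for agents. Such certificates bound the bias and do not remove it. Other work redesigns the gate or the feedback (Blum and Hardt, 2015; Hardt, 2017; Shawn, 2026).

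With control of the feedback, Gribelyuk et al. (2026) attain error $\tilde O(1/\sqrt n+\sqrt N/n)$. They also reweight the sample, but they learn the weights from separate, privacy-protected blocks of data, which our monitor lacks. The lower bounds of Steinke and Ullman (2015) and Y.-X. Wang et al. (2016) likewise concern mechanisms that control the feedback. Our lower bound borrows Hardt's (2017) use of offsets to pass queries through a gate.

**Correcting selection bias.** Our correction is related to covariance penalties (Stein, 1981; Efron, 2004), including their boundary terms (Mikkelsen and Hansen, 2018). It also draws on importance-weighted leave-one-out estimation (Gelfand et al., 1992), data fission (Leiner et al., 2025) and boundary kernels (Müller, 1991). C.-H. Zhang (2005) and Lee and Shen (2018) estimate sums of selected effects from independent observations. Hu and Tang (2026) and J. Zhang et al. (2026) study the winner's curse for LLMs. We know of no earlier minimax rate for passively correcting a loop whose rounds adaptively reuse the same tasks.

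## 3 Method

### 3.1 Problem Formulation

The validation tasks $S=(x_1,\dots,x_n)$ are i.i.d. from an unknown distribution $P$. Running artifact $\theta$ on task $x$ with a random seed $\omega$ gives an outcome $\ell(\theta,x,\omega)\in\{0,1\}$. Write $p_\theta(x)=\mathbb E_\omega\ell(\theta,x,\omega)$. The unseen-test accuracy is $R(\theta)=\mathbb E_{x\sim P}\,p_\theta(x)$.

In round $t=1,\dots,N$, a proposer submits a candidate $\theta'_t$. The incumbent and the candidate are both run with fresh i.i.d. seeds $\omega_{t,i}$:
$$b_{t,i}=\ell(\theta_{t-1},x_i,\omega_{t,i}),\qquad c_{t,i}=\ell(\theta'_t,x_i,\omega_{t,i}),\qquad X_{t,i}=c_{t,i}-b_{t,i}.$$
The two artifacts may use the same part of the seed or independent parts. The *margin* is $M_t=\sum_iX_{t,i}$, and $D_t=\sum_i|X_{t,i}|$ counts the flipped outcomes. The greedy gate sets $\theta_t=\theta'_t$ if $M_t\ge1$, and $\theta_t=\theta_{t-1}$ otherwise.

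The proposer receives either *decision feedback* $A_t=\mathbf 1\{M_t\ge1\}$ or *margin feedback* $A_t=M_t$. Each candidate is an arbitrary function of earlier feedback and of private randomness independent of $S$ and the seeds. The proposer may use training data and may even know $P$. The initial artifact $\theta'_0=\theta_0$ is fixed.

Let $\mu_{t,i}=p_{\theta'_t}(x_i)-p_{\theta_{t-1}}(x_i)$. Let $q_{t,i}$ be the probability that $X_{t,i}\ne0$, given $S$ and the two artifacts. Define the *churn* and its observed counterpart by
$$Q_t=\frac1n\sum_{u\le t}\sum_{i}|\mu_{u,i}|,\qquad \hat Q_t=\frac1n\sum_{u\le t}D_u .$$
Both are at most $t$. If every edit affects a fraction $\phi$ of the tasks, then $Q_t\le\phi t$.

**Assumption 1 (Evaluation noise).** For a known $\kappa\in(0,\frac12]$, almost surely in every round,
$$\sum_iq_{t,i}(1-q_{t,i})\ge\kappa\sum_iq_{t,i}.$$

In expectation, then, at least a fraction $\kappa$ of the flips would not recur on a rerun. Individual tasks may still flip with certainty.

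A *monitor* observes the outcomes and returns one of $\theta'_0,\dots,\theta'_N$. It may stop the loop but cannot otherwise affect it. The *regret* of its output $\hat\theta$ is $\max_{t\le N}R(\theta'_t)-R(\hat\theta)$.

### 3.2 Proposed Method

Fix $\delta\in(0,1)$, and put $L=\log(100n^2/\delta)$ and $r=\lceil L\rceil$.

#### 3.2.1 What to Output: Corrected Scores

With $\mathsf P_j$ the Legendre polynomials, set
$$K(u)=\sum_{j=0}^{r-1}(2j+1)\mathsf P_j(1-2u)+r\,\mathsf P_r(1-2u)\quad(0\le u\le1),$$
and $K(u)=0$ for $u>1$. By orthogonality,
$$\int_0^1K(u)f(u)\,du=f(0)\quad\text{for every polynomial $f$ of degree below $r$.}\tag{1}$$
Also $K(1)=0$ and $|K|\le2r^2$. Markov's polynomial inequality shows that $K$ is $4r^4$-Lipschitz on $[0,\infty)$.

Under decision feedback, the monitor uses only the existing log and computes
$$k_t=\frac{2A_t-1}{h_t}\,K\!\left(\frac{|M_t|}{h_t}\right),\qquad h_t=\sqrt{\kappa(D_t+1)}.\tag{2}$$
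Under margin feedback, it privately repeats each comparison once on the same tasks, obtaining $X'_{t,i}$ and $M'_t$, and computes
$$k_t=\frac{M_t-M'_t}{\hat\sigma_t^2+1},\qquad\hat\sigma_t^2=\frac12\sum_i(X_{t,i}-X'_{t,i})^2.\tag{3}$$
In both cases the corrected score is
$$\hat R_t=\frac1n\sum_iw_{t,i}\,c_{t,i},\qquad w_{t,i}=1-\sum_{u<t}k_uX_{u,i},\tag{4}$$
with $\hat R_0=\frac1n\sum_ib_{1,i}$. The monitor outputs the artifact with the largest corrected score.

#### 3.2.2 When to Stop: A Certified Fall in Net Value

Let $\varepsilon\ge0$ be the cost of a round in units of accuracy. The best net value available at time $t$, and its estimate, are
$$U_t=\max_{u\le t}R(\theta'_u)-\varepsilon t,\qquad\hat U_t=\max_{u\le t}\hat R_u-\varepsilon t .$$
With $C$ the universal constant of Theorem 1, put
$$\rho_t=(CL/\kappa)^C\Big(\sqrt{(1+\hat Q_t)/n}+t/n\Big).$$

**Algorithm 1 (Stopping and output selection on reused tasks).**

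1. In round $t$, read the paired outcomes and compute $\hat R_t$ from (4).
2. Compute $k_t$ and set $w_{t+1,i}=w_{t,i}-k_tX_{t,i}$.
3. Raise an alarm if $\max_{s\le t}\hat U_s-\hat U_t>2\rho_t$.
4. Let $T$ be the first alarm time, or $N$ if there is none. Stop at $T$ and return the $\theta'_u$ that maximizes $\hat R_u$ over $u\le T$.

### 3.3 Theoretical Analysis

The proofs are in Appendix A. Throughout, $c$ and $C$ denote positive universal constants.

**Unseen-test validity.**

**Theorem 1 (Accuracy of corrected scores).** Let $N\le n$ and let Assumption 1 hold. Under either type of feedback, with probability at least $1-\delta$, simultaneously for all $0\le t\le N$,
$$|\hat R_t-R(\theta'_t)|\le\Big(\frac{CL}{\kappa}\Big)^C\left(\sqrt{\frac{1+\min(Q_t,\hat Q_t)}{n}}+\frac tn\right).$$

**Corollary 1 (Stopping and output).** On the same event, an alarm at $T$ implies $U_T<\max_{s<T}U_s$, and the output satisfies
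$$R(\hat\theta)-\varepsilon T\ge\max_{s\le T}U_s-4\rho_T-\varepsilon .$$
If the full-run sequence $U_0,\dots,U_N$ is first nondecreasing and then nonincreasing, the maximum can be taken over all $s\le N$.

The last condition plays the role of the persistence assumption of Yin et al. Under it, Algorithm 1 competes with an oracle that knows the unseen-test accuracy of every past and future candidate.

**Optimality.** In the next two theorems the monitor may also see the tasks and the function $\ell(\theta'_t,\cdot,\cdot)$ of every artifact. In particular, it may rerun evaluations without limit.

**Theorem 2 (Matching lower bound).** Let $4\le Q\le N\le n$. For every monitor there is a loop with decision feedback, $\kappa=\frac12$ and $\mathbb EQ_N=\mathbb E\hat Q_N\le Q$ on which its expected regret is at least
$$\frac{c}{\log^3n}\left(\sqrt{\frac Qn}+\frac Nn\right).$$

Selecting the largest of all $N+1$ estimates has regret at most twice the largest estimation error. Apply Theorem 1 with $\delta=1/n$, clip the scores to $[0,1]$, and use Jensen's inequality. For fixed $\kappa$ and $4\le Q\le N\le n$, the minimax regret and the minimax simultaneous estimation error over loops with $\mathbb EQ_N\le Q$ are then both
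$$\tilde\Theta\big(\sqrt{Q/n}+N/n\big).$$

**Theorem 3 (Noise is necessary).** Let $4\le N\le n$. For every monitor there is a loop with deterministic outcomes, decision feedback and $\mathbb EQ_N\le4$ on which its expected regret is at least $c\sqrt{N/n}\,/\log^3n$.

## 4 An Example

Let a task be a pair $(j,y)$, uniform on $[N]\times\{\pm1\}$, and let $\ell(\theta,x,\omega)=\mathbf 1\{\omega\le p_\theta(x)\}$ with $\omega$ uniform on $[0,1]$. Start from $p\equiv\frac14$. In round $j$, propose adding $y/4$ to the success probability on block $j$. Every artifact has accuracy $\frac14$, the churn is $Q_N=\frac14$, and Assumption 1 holds with $\kappa=\frac12$.

The sum of the validation labels in block $j$ has conditional mean $M_j$ given $M_j$. A fresh evaluation of the final incumbent on $S$ therefore has bias $N\,\mathbb E[M_1^+]/(4n)\asymp\sqrt{N/n}$. So no sharper analysis of raw scores could give Theorem 1. For $N=\sqrt n$, the raw error is of order $n^{-1/4}$, while the corrected error is $\tilde O(n^{-1/2})$.

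## 5 Conclusion and Future Work

Under evaluation noise, the paired outcomes of an unmodified greedy loop determine unseen-test accuracy to within $\tilde\Theta(\sqrt{Q/n}+N/n)$. This improves on raw scores by a polynomial factor when edits are local and $N$ is polynomially smaller than $n$.

These are results about rates. The logarithmic factors are not optimized, and we make no claim about performance at small $n$. The upper bound also requires the incumbent to be re-evaluated in each round. Cached incumbent outcomes, and feedback richer than the margin, remain open.

## References

- Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- Chatterjee, A. (2026). How much of agent-benchmark progress is certifiable? arXiv:2612.36344.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
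- Efron, B. (2004). The estimation of prediction error: Covariance penalties and cross-validation. *JASA*.
- Gelfand, A., Dey, D. and Chang, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. *Bayesian Statistics 4*.
- Gribelyuk, E., Lin, H., Lyu, X., Majid, M., Woodruff, D., Yu, H. and Zhou, S. (2026). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- Hardt, M. (2017). Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.
- Hu, L. and Tang, Y. (2026). The winner's curse in LLM self-improvement loops. arXiv:2610.09239.
- Lee, M. and Shen, M. (2018). Winner's curse: Bias estimation for total effects of features in online controlled experiments. *KDD*.
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: Splitting a single data point. *JASA*.
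- Mikkelsen, F. and Hansen, N. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- Müller, H.-G. (1991). Smooth optimum kernel estimators near endpoints. *Biometrika*.
- Shawn, Z. (2026). PACE: Anytime-valid acceptance tests for self-evolving agents. arXiv:2606.08106.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*
- Steinke, T. and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.
- Wang, Y. et al. (2026). Certified long-horizon code agent evolution via validation-gated skill optimization. arXiv:2609.32990.
- Wang, Y.-X., Lei, J. and Fienberg, S. (2016). A minimax theory for adaptive data analysis. arXiv:1602.04287.
- Yin, E., Liu, B. and Qi, Z. (2026). When is enough enough in self-evolving LLM systems? arXiv:2610.04756.
- Zhang, C.-H. (2005). Estimation of sums of random variables: Examples and information bounds. *Ann. Statist.*
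- Zhang, J. et al. (2026). Towards reliable LLM evaluation: Correcting the winner's curse in adaptive benchmarking. arXiv:2605.05973.

## Appendix A: Proofs

In A.1–A.3, let $\eta=e^{-L}=\delta/(100n^2)$. We write $x\lesssim y$ for $x\le(CL/\kappa)^Cy$, and $\tilde O(y)$ for a quantity whose absolute value is $\lesssim y$. We condition on the proposer's private randomness, so that the artifacts are functions of the feedback string. On strings that cannot occur, we define these functions arbitrarily.

### A.1 The Effect of Deleting Tasks in One Round

Condition on $S$ and the earlier rounds, and drop the round index. Put
$$d=\sum_iq_i\le n,\qquad v=d+1,\qquad m=\mathbb EM,\qquad\sigma^2=\operatorname{Var}M.$$
Since $|\mu_i|\le q_i$, we have $q_i(1-q_i)\le\operatorname{Var}X_i\le q_i$. Hence $\kappa d\le\sigma^2\le d$.

For $J\subseteq[n]$, let $M_J$, $\mu_J$ and $d_J$ be the sums over $J$ of $X_i$, $\mu_i$ and $q_i$. Let $F_J(a)$ be the probability that the feedback computed from $M-M_J$ equals $a$, and let $F=F_\emptyset$.

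**Lemma 1.** There are an event $\mathcal T$ of probability at least $1-\eta^3$, determined by the round's outcomes, and numbers $e(a)\ge0$ with $\sum_ae(a)\lesssim1/v$, such that the following hold with $\bar k=k\mathbf 1_{\mathcal T}$.

(a) On $\mathcal T$, we have $|k|\lesssim v^{-1/2}$, $|M-m|\lesssim\sqrt v$ and $v\lesssim D+1\lesssim v$.

(b) $|\mathbb E\bar k|\lesssim1/v$.

(c) For all $a$ and $J$,
$$F_J(a)+\eta\ge F(a)-\mu_J\,\mathbb E[\bar k\mathbf 1\{A=a\}]-e(a)(\mu_J^2+d_J).$$

*Proof.* Let $\mathcal T$ be the event that $|M-m|$ and $|D-d|$ are at most $C_0L\sqrt v$. Under margin feedback, require the same of $|M'-m|$ and $|\hat\sigma^2-\sigma^2|$. Each is the deviation of a sum of independent bounded terms with total variance at most $2d$. Bernstein's inequality gives $\Pr(\mathcal T^c)\le\eta^3$ for a large universal $C_0$.

Let $I=\{j\in\mathbb Z:|j-m|\le C_0L\sqrt v\}$, and let $I_a$ be the set of margins in $I$ that give feedback $a$.

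*Few flips.* Suppose $d\le(8C_0L/\kappa)^2$, so that $v\lesssim1$ and $|I|\lesssim1$. We always have $|k|\le2r^2/\sqrt\kappa$ in (2). In (3) we have $|k|\le2$, because $|M-M'|\le2\hat\sigma^2$. This gives (a) and (b).

If $I_a\ne\emptyset$, then (c) holds with $e(a)\lesssim1$, because $F_J(a)\ge F(a)-d_J$ and $|\mu_J|\le d_J$. If $I_a=\emptyset$, it holds with $e(a)=0$, because $F(a)\le\eta^3$ and $\bar k\mathbf 1\{A=a\}=0$.

From now on assume $d>(8C_0L/\kappa)^2$. On $\mathcal T$, the quantities $D+1$ and $\hat\sigma^2+1$ are within a factor of two of $d$ and $\sigma^2$. This gives (a).

*A local expansion.* The characteristic function $\chi_i$ of $X_i$ satisfies $|\chi_i(\xi)|^2\le1-2q_i(1-q_i)(1-\cos\xi)$. Therefore
$$|\chi_i(\xi)|\le e^{-q_i(1-q_i)\xi^2/5}\qquad(|\xi|\le\pi).$$
The Gaussian characteristic function with the same mean and variance obeys the same bound, and it differs from $\chi_i$ by at most $Cq_i|\xi|^3$. Replacing the factors of $\chi=\prod_i\chi_i$ one at a time gives
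$$|\chi(\xi)-e^{\mathrm im\xi-\sigma^2\xi^2/2}|\le Cd|\xi|^3e^{-\kappa d\xi^2/5}\qquad(|\xi|\le\pi).$$
Let $f(z)=\frac1{2\pi}\int_{-\pi}^\pi\chi(\xi)e^{-\mathrm i\xi z}d\xi$, so that $f(j)=\Pr(M=j)$ for integers $j$. Let $\varphi$ be the $\mathcal N(m,\sigma^2)$ density. Integrating the last bound, and the Gaussian tail over $|\xi|>\pi$, gives
$$\|f-\varphi\|_\infty\lesssim d^{-1},\qquad\|f'-\varphi'\|_\infty\lesssim d^{-3/2}.\tag{5}$$

We claim that for some $\Gamma\lesssim1$ and all $j$ and $J$,
$$\Pr(M-M_J=j)\ge f(j)+\mu_J\varphi'(j)-\Gamma d^{-3/2}(\mu_J^2+d_J).\tag{6}$$
First suppose $d_J\le\kappa d/2$. Write $\chi=\psi\chi_J$ with $\chi_J=\prod_{i\in J}\chi_i$. Then $|\psi(\xi)|\le e^{-\kappa d\xi^2/10}$, and
$$\psi-\chi+\mathrm i\xi\mu_J\chi=\psi\big[(1+\mathrm i\xi\mu_J-\chi_J)+\mathrm i\xi\mu_J(\chi_J-1)\big].$$
The bracket has modulus at most $\frac32\xi^2\,\mathbb EM_J^2\le\frac32\xi^2(\mu_J^2+d_J)$. Fourier inversion gives (6) with $f'$ in place of $\varphi'$. Now use (5) and $|\mu_J|\le d_J$.

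If $d_J>\kappa d/2$, the right side of (6) is negative for a suitable $\Gamma$. Indeed, $f(j)\lesssim d^{-1/2}$ and $|\mu_J\varphi'(j)|\lesssim|\mu_J|/d\le d^{-3/2}(\mu_J^2+d)$.

Sum (6) over $j\in I_a$. Since $\sum_{j\in I_a}f(j)\ge F(a)-\eta^3$, $|I|\lesssim\sqrt d$ and $|\mu_J|\le d_J$, part (c) will follow from
$$\sum_a\Big|\mathbb E[\bar k\mathbf 1\{A=a\}]+\sum_{j\in I_a}\varphi'(j)\Big|\lesssim1/d.\tag{7}$$
A sum over consecutive integers differs from the corresponding integral by at most the total variation of the summand. For $\varphi'$ this variation is $\tilde O(1/d)$, and so is $\sum_{j\notin I}|\varphi'(j)|$. Hence
$$\sum_{j\in I,\,j\ge1}\varphi'(j)=-\varphi(0)+\tilde O(1/d),\qquad\sum_{j\in I,\,j\le0}\varphi'(j)=\varphi(0)+\tilde O(1/d).\tag{8}$$
Thus (7) also implies (b). It remains to prove (7).

*Decision feedback.* Let $h_0=\sqrt{\kappa d}\le\sigma$. On $\mathcal T$ we have $|h-h_0|\lesssim1$. Since $K$ is Lipschitz and vanishes beyond $1$, replacing $h$ by $h_0$ in (2) changes $k$ by $\tilde O(1/d)$. Using (5) and comparing the sum with an integral,
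$$\mathbb E[\bar k\mathbf 1\{M\ge1\}]=\sum_{j\ge1}\frac{K(j/h_0)}{h_0}\varphi(j)+\tilde O(1/d)=\int_0^1K(u)\varphi(h_0u)\,du+\tilde O(1/d).$$
For standard normal $Z$, Fourier inversion gives $\|\varphi^{(r)}\|_\infty\le\sigma^{-r-1}\mathbb E|Z|^r\le\sigma^{-r-1}\sqrt{r!}$. By (1) and Taylor's theorem, the integral differs from $\varphi(0)$ by at most $2r^2/(\sigma\sqrt{r!})$. This is $\tilde O(1/d)$, since $r!\ge e^{r-e}\ge n\ge d$.

The same argument gives $\mathbb E[\bar k\mathbf 1\{M\le0\}]=-\varphi(0)+\tilde O(1/d)$. With (8), this proves (7).

*Margin feedback.* On $\mathcal T$ we have $k=(M-M')/\sigma^2+\tilde O(1/d)$. The replicate $M'$ is independent of $M$ and has mean $m$. For $j\in I$, (5) gives
$$\mathbb E[\bar k\mathbf 1\{M=j\}]=\frac{j-m}{\sigma^2}f(j)+\tilde O\big(f(j)/d+n\eta^3\big)=-\varphi'(j)+\tilde O(d^{-3/2}).$$
Summing over $j\in I$ proves (7). ∎

### A.2 A Betting Inequality Based on Deleting Tasks

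The next lemma replaces the union bound over feedback strings. It bets on an adaptively chosen function and pays for that choice with a likelihood ratio. We restore the round index in $F_{u,J}$ and $F_u$, and write $Pg=\mathbb E_{x\sim P}\,g(x)$.

**Lemma 2.** Fix $t\le N$ and $\lambda\in(0,\frac12]$. Let $g$ be a $[0,1]$-valued function of the task, determined by $\mathbf A=(A_1,\dots,A_{t-1})$. Given $S$ and $\mathbf A$, let $J$ contain each $i$ independently with probability $\lambda g(x_i)$. With probability at least $1-\eta$,
$$\lambda\sum_i\big(g(x_i)-Pg\big)+\sum_{u<t}\mathbb E_J\log\frac{F_{u,J}(A_u)+\eta}{F_u(A_u)}\le2n\lambda^2+2L.$$

*Proof.* For a string $\mathbf a$, let $g_{\mathbf a}$ be the associated function, and put
$$Z_{\mathbf a}=P\big[(1-\lambda g_{\mathbf a})^{-1}\big]\le1+\lambda Pg_{\mathbf a}+2\lambda^2.$$
For a list $S'$ of at most $n$ tasks, let $F_u(a_u\mid S')$ be the probability of feedback $a_u$ when the artifacts determined by $a_1,\dots,a_{u-1}$ are compared on $S'$. Put $\Phi_{\mathbf a}(S')=\prod_{u<t}(F_u(a_u\mid S')+\eta)$. Feedback takes at most $2n+1$ values. Summing out the coordinates from last to first gives
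$$\sum_{\mathbf a}\Phi_{\mathbf a}(S')\le(1+(2n+1)\eta)^n\le2.$$
Define
$$W=Z_{\mathbf A}^{-n}\prod_i\big(1-\lambda g(x_i)\big)^{-1}\cdot\frac{\mathbb E_J\Phi_{\mathbf A}\big((x_i)_{i\notin J}\big)}{\prod_{u<t}F_u(A_u)}.$$
The denominator is the probability of the observed string given $S$. Therefore
$$\begin{aligned}\mathbb EW&\le\sum_{\mathbf a}Z_{\mathbf a}^{-n}\sum_{J\subseteq[n]}\mathbb E\Big[\Phi_{\mathbf a}\big((x_i)_{i\notin J}\big)\prod_{i\in J}\frac{\lambda g_{\mathbf a}(x_i)}{1-\lambda g_{\mathbf a}(x_i)}\Big]\\&=\sum_{\mathbf a}\sum_{j=0}^n\binom nj\frac{(Z_{\mathbf a}-1)^j}{Z_{\mathbf a}^n}\,\mathbb E\,\Phi_{\mathbf a}(x_1,\dots,x_{n-j})\le2(n+1).\end{aligned}$$
The last step bounds each binomial probability by one. By Markov's inequality, $\log W\le2L$ with probability at least $1-\eta$. Jensen's inequality for $\mathbb E_J$, the bound on $Z_{\mathbf A}$, and $-\log(1-x)\ge x$ finish the proof. ∎

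### A.3 Accuracy of Corrected Scores

*Proof of Theorem 1.* The case $t=0$ is Hoeffding's inequality. Outside an event of probability at most $4n^2\eta$, every $\mathcal T_u$ occurs and every $F_u(A_u)\ge\eta$.

Fix $t\ge1$. Let $g$ be either $p_{\theta'_t}$ or $1-p_{\theta'_t}$, and write $g_i=g(x_i)$. Sums over $u$ range over $u<t$. Put
$$\alpha_u=\sum_i|\mu_{u,i}|,\qquad G_u=\sum_ig_i\mu_{u,i},\qquad V=n+\sum_u\alpha_u .$$
Then $|G_u|,|m_u|\le\alpha_u\le d_u$, so $\sum_u\alpha_u^2/v_u\le V$. Also $n\le V\le n^2$.

Each inequality involving $\lambda$ is applied simultaneously to all powers of two in $[\frac1{4n},\frac12]$. We then choose one of them in $[\frac1{4\sqrt V},\frac1{2\sqrt V}]$.

*Step 1: expanding the likelihood ratio.* If $y\ge0$ and $\Lambda\ge\max(\eta,1-x-y)$, then
$$\log\Lambda\ge-x-20L\big(x^2+\min(y,1)\big).\tag{9}$$
When $|x|,y\le\frac14$, this follows from $\log(1-z)\ge-z-z^2$ for $z\le\frac12$. Otherwise $x^2+\min(y,1)\ge\max(\frac1{16},\frac{|x|}4)$, and the right side is at most $-L=\log\eta$.

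Let $\tilde k_u=\mathbb E[\bar k_u\mid S,A_1,\dots,A_u]$, so that $|\tilde k_u|\lesssim v_u^{-1/2}$. By Lemma 1(c), inequality (9) applies to the ratio in Lemma 2 with
$$x=\tilde k_u\mu_{u,J},\qquad y=e_u(A_u)(\mu_{u,J}^2+d_{u,J})/F_u(A_u).$$
We have $\mathbb E_J\mu_{u,J}=\lambda G_u$ and
$$\mathbb E_J(\mu_{u,J}^2+d_{u,J})\le s_u:=\lambda^2\alpha_u^2+2\lambda d_u.$$
Put $Y_u=\min\{1,e_u(A_u)s_u/F_u(A_u)\}$. By concavity of the minimum,
$$\mathbb E_J\log\frac{F_{u,J}(A_u)+\eta}{F_u(A_u)}\ge-\lambda\tilde k_uG_u-\tilde O(s_u/v_u+Y_u).$$

The variable $Y_u\in[0,1]$ does not involve $g$, so it is determined by round $u$. Its mean $\bar Y_u$ given $S$ and earlier rounds is at most $s_u\sum_ae_u(a)\lesssim s_u/v_u$. The process $\exp(\sum_u(Y_u-2\bar Y_u))$ is a supermartingale. Hence $\sum_uY_u\lesssim1+\sum_us_u/v_u$ with probability at least $1-\eta$.

Since $\sum_us_u/v_u\le\lambda^2V+2\lambda t$, Lemma 2 yields
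$$\sum_i(g_i-Pg)-\sum_u\tilde k_uG_u\lesssim\lambda V+t+1/\lambda\lesssim\sqrt V+t.\tag{10}$$

*Step 2: passing to the observed correction.* Condition on $S$ and $A_1,\dots,A_{t-1}$. This fixes $g$ and every $G_u$. The outcomes of different rounds remain independent, each conditioned on its own feedback. In particular, $\bar k_u$ has mean $\tilde k_u$. Hoeffding's inequality gives, with probability at least $1-\eta$,
$$\Big|\sum_u(\bar k_u-\tilde k_u)G_u\Big|\lesssim\Big(\sum_u\alpha_u^2/v_u\Big)^{1/2}\le\sqrt V.$$

For fixed $g$, Bernstein's inequality gives $|\sum_ig_iX_{u,i}-G_u|\lesssim\sqrt{v_u}$ except with probability $\eta^3$. When $F_u(A_u)\ge\eta$, conditioning on $A_u$ raises this probability to at most $\eta^2$. On this event and $\mathcal T_u$,
$$k_u\sum_ig_iX_{u,i}=\bar k_uG_u+\tilde O(1).$$
So (10) becomes
$$\sum_iw_{t,i}g_i-nPg\lesssim\sqrt V+t.\tag{11}$$

*Step 3: the other direction.* By Lemma 1(a),
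$$n-\sum_iw_{t,i}=\sum_uk_uM_u=\sum_u\bar k_um_u+\tilde O(t).$$
Given $S$ and earlier rounds, $\bar k_um_u$ is bounded by $\tilde O(\alpha_u/\sqrt{v_u})$. Its mean is $\tilde O(1)$ by Lemma 1(b). The Azuma–Hoeffding supermartingales with parameters $\pm\lambda$ show that, with probability at least $1-2\eta$,
$$\Big|n-\sum_iw_{t,i}\Big|\lesssim\lambda V+1/\lambda+t.$$
Combining this with (11) for both choices of $g$ gives
$$\Big|\sum_iw_{t,i}\,p_{\theta'_t}(x_i)-nR(\theta'_t)\Big|\lesssim\sqrt V+t.$$

*Step 4: the current round.* Given $S$ and earlier rounds, the weights are fixed, and the $c_{t,i}$ are independent with means $p_{\theta'_t}(x_i)$. With probability at least $1-\eta$, Hoeffding's inequality and Lemma 1(a) give
$$\Big|\sum_iw_{t,i}\big(c_{t,i}-p_{\theta'_t}(x_i)\big)\Big|\lesssim\|w_t\|_2\le\sqrt n+\sum_u|k_u|\sqrt{D_u}\lesssim\sqrt n+t.$$

Thus $n|\hat R_t-R(\theta'_t)|\lesssim\sqrt V+t$. We have $V\le n(1+Q_t)$. We also have $V\lesssim n(1+\hat Q_t)$, because $\alpha_u\lesssim D_u+1$ and $t\le n$.

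The grid has at most $2n$ points, so the four steps fail with probability at most $15n\eta$ for each $t$. The total failure probability is at most $34n^2\eta\le\delta$. ∎

### A.4 Stopping and Output

*Proof of Corollary 1.* Since $\rho_t$ is nondecreasing, $|\hat U_s-U_s|\le\rho_T$ for all $s\le T$. An alarm therefore implies $U_T<\max_{s<T}U_s$.

There was no alarm at $T-1$, and $\hat U_T\ge\hat U_{T-1}-\varepsilon$. Hence
$$R(\hat\theta)-\varepsilon T\ge\hat U_T-\rho_T\ge\max_{s\le T}\hat U_s-3\rho_T-\varepsilon\ge\max_{s\le T}U_s-4\rho_T-\varepsilon.$$
Under the final hypothesis, either $T=N$ or the sequence has already fallen strictly. In both cases its maximum is attained by time $T$. ∎

### A.5 The Matching Lower Bound

*Proof of Theorem 2.* A task is a pair $(j,y)\in[B]\times\{\pm1\}$. The block $j$ is uniform, and
$$\Pr(y\mid j)=e^{\beta\zeta_jy}/(2\cosh\beta).$$
The signs $\zeta_j$ are drawn independently and uniformly. They are known to the proposer and hidden from the monitor. It suffices to bound the regret averaged over $\zeta$, and we may let the monitor see the full run.

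Let $T_j$ be the sum of the validation labels in block $j$. The likelihood of $\zeta$ is proportional to $\prod_je^{\beta\zeta_jT_j}$.

An artifact is a function $p$ with values in $[0,\frac12]$, and its outcome is $\mathbf 1\{\omega\le p(x)\}$ for uniform $\omega$. Thus $q_{t,i}=|\mu_{t,i}|\le\frac12$. This gives Assumption 1 with $\kappa=\frac12$, and $\mathbb EQ_N=\mathbb E\hat Q_N$.

A *cluster* is a vector $s\in\{-1,0,1\}^B$ with $\zeta_j=zs_j$ on its support, for a common sign $z$. Let $|s|$ be the size of the support. Put $f_s(j,y)=s_jy$ and $T(s)=\sum_js_jT_j$.

Each proposer below first explores with artifacts valued in $[0,\frac14]$, and fills unused rounds by resubmitting the incumbent. In the last two rounds it submits $\frac38+\frac18f_s$ and $\frac38-\frac18f_s$ for a cluster $s$, which adds at most $1$ to the churn. Unless the monitor returns $\frac38+\frac z8f_s$, its regret is at least
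$$\frac{|s|\tanh\beta}{4B}.\tag{12}$$

**(a) The term $1/\sqrt n$.** Take $B=1$, $\beta=n^{-1/2}$ and $s=1$, with no exploration. Since $\mathbb E|T_1|\le2\sqrt n$, the posterior odds $e^{2\beta T_1}$ of $z$ lie in $[e^{-8},e^8]$ with probability at least $\frac12$. By (12), the expected regret is at least $c/\sqrt n$.

**(b) The term $N/n$.** Take $B=n$ and $\beta=\infty$, so that $y=\zeta_j$. Put $n_0=\lceil12\log n\rceil$ and $B'=\lfloor(N-2)/n_0\rfloor$. If $B'=0$, part (a) suffices.

Otherwise start from $p\equiv0$. For each $j\le B'$, propose raising $p$ to $\frac14$ on block $j$, until it is accepted or has failed $n_0$ times. The expected churn of these rounds is at most $B'n_0/(4n)\le\frac14$. Draw a fair sign $z$. Set $s_j=z\zeta_j$ on the examined blocks that were never accepted, and $s_j=0$ elsewhere.

A block that meets $S$ fails $n_0$ times with probability at most $(3/4)^{n_0}\le n^{-3}$. So the event $E$ that the support of $s$ misses $S$ has probability at least $1-n^{-2}$. Every examined block that misses $S$ is in the support, and hence
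$$\mathbb E[|s|\mathbf 1_E]\ge B'(1-1/n)^n-B'n^{-2}\ge B'/8.$$
The event $E$ is determined by the monitor's view. On it, the signs in the support are unobserved, so $z$ remains uniform given that view. By (12), the expected regret is at least $cB'/n\ge cN/(n\log n)$.

**(c) The term $\sqrt{Q/n}$.** The proposer will build a large cluster by repeated merging. Each merge adds evidence about the cluster's sign, and the proposer cancels that evidence by occasionally discarding the cluster.

Choose a large constant $C_2$ and then a large constant $C_1$. Let $B=2^{H+1}$ be the largest power of two not exceeding $Q/(C_1\log^2n)$. If $H<1$, part (a) suffices. Otherwise put
$$\Delta=C_2\sqrt{(n/B)\log n},\qquad\beta=\frac1{100H\Delta},\qquad\gamma=\frac1{32H}.$$
Since $n/B\ge C_1\log^2n$, we have $\Delta\le n/B$ and $\gamma\Delta\ge40$. Also $|\mathbb E[T_j\mid\zeta]|\le\beta n/B\le\Delta/2$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
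$$\text{every block contains at most $2n/B$ tasks and has }|T_j|\le\Delta.\tag{13}$$

*Comparisons through the gate.* Let $|\tau|\le|s|\Delta$. To compare $T(s)$ with $\tau$, let $p$ be the incumbent and put $p'=p+\gamma(f_s-\tau/n)$. For $\lceil C|s|\log n\rceil$ rounds, propose whichever of $p,p'$ is not the incumbent. Answer "above" if $p'$ is the incumbent after more than half of these rounds, and "below" otherwise.

Given $S$, the margins of $p'$ over $p$ in these rounds are i.i.d. Under (13), they have mean $\gamma(T(s)-\tau)$ and variance $\sigma^2\le3\gamma|s|n/B$. Suppose $T(s)-\tau\ge\Delta/2$.

If $\sigma<\gamma\Delta/4$, Chebyshev's inequality makes each margin positive with probability at least $\frac34$. Otherwise, the third absolute central moments of the summands total at most $2\sigma^2$. The Berry–Esseen theorem then bounds this probability below by
$$\frac12+\frac{\gamma\Delta}{10\sigma}-\frac2\sigma\ge\frac12+\frac{\gamma\Delta}{20\sigma}\ge\frac12+\frac c{\sqrt{|s|}}.$$
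The case $T(s)-\tau\le-\Delta/2$ is symmetric. By Hoeffding's inequality, the answer is correct with probability at least $1-n^{-3}$ whenever $|T(s)-\tau|\ge\Delta/2$.

*Merging.* Start from $p\equiv\frac18$. Each cluster $s$ carries a number $\tau(s)$. Initially the clusters are the $B$ unit vectors, with $\tau=0$. At each of $H$ levels, pair the live clusters in a fixed order and drop any unpaired one. For a pair $s_1,s_2$ with signs $z_1,z_2$, do the following.

1. Announce $o=z_1z_2$ to the monitor. Form $s=s_1+os_2$, which has sign $z=z_1$, and put $\tau=\tau(s_1)+o\,\tau(s_2)$.
2. Compare $T(s)$ with $\tau+\Delta/2$ and with $\tau-\Delta/2$. If the first answer is "above", set $u=\Delta$. Otherwise set $u=-\Delta$ if the second is "below", and $u=0$ if not. Put $\tau(s)=\tau+u$.
3. Keep $s$ with probability $e^{-\beta zu-\beta\Delta}$, and announce whether it was kept.

Use the first surviving cluster in the final two rounds, or $s=0$ if none survives.

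*Budgets.* By induction, $|\tau(s)|\le(|s|-1)\Delta$, and all comparison thresholds are admissible. At each level, the terms $\gamma f_s$ change any value of $p$ by at most $2\gamma$. The offsets change it by at most $\sum_s2\gamma|s|\Delta/n\le2\gamma$. Since $4\gamma H=\frac18$, all exploratory artifacts lie in $[0,\frac14]$.

Exploration takes at most $CBH\log n\le Q/2\le N-2$ rounds. The total churn is therefore at most $Q/2+1\le Q$.

*The posterior.* We claim that, given the monitor's view and the announcements, the signs of the live clusters are independent, with
$$\Pr(z\mid\text{view})\propto\exp\big(\beta z(T(s)-\tau(s))\big).\tag{14}$$
This holds initially by the form of the likelihood. Conditioning on $z_1z_2=o$ gives (14) with $\tau$ in place of $\tau(s)$. Step 2 depends only on $S$, the earlier view and fresh seeds, so it leaves the posterior unchanged. Survival in Step 3 multiplies the posterior by $e^{-\beta zu}$, which restores (14). No step involves the sign of any other live cluster, so independence is preserved.

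*Conclusion.* There are at most $2B\le n$ comparisons. So with probability at least $1-2n^{-2}$, (13) holds and every comparison with a gap of at least $\Delta/2$ is correct. On this event $|T(s)-\tau(s)|\le\Delta$ for every live cluster: a merge raises the discrepancy to at most $2\Delta$, and Step 2 reduces it to at most $\Delta$.

Step 3 discards at most $2\beta\Delta HB=B/50$ blocks in expectation. Unpaired clusters account for fewer than $2^H=B/2$ blocks. By Markov's inequality, a cluster of size $B/2$ survives with probability at least $\frac{24}{25}$.

Hence, with probability at least $\frac12$, the final cluster has $|s|=B/2$ and $|T(s)-\tau(s)|\le\Delta$. This event is determined by the monitor's view, and the last two rounds add no information about $z$. On it, (14) gives each sign probability at least $\frac13$. By (12), the expected regret is at least
$$c\beta\ge c\sqrt{Q/n}\,/\log^{5/2}n.$$
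The larger of the bounds in (b) and (c) proves the theorem. ∎

### A.6 Deterministic Evaluation

*Proof of Theorem 3.* Let $B$ be the largest even integer not exceeding $N/(C_1\log^3n)$. If $B=0$, use the argument of A.5(a), with an initial artifact that always fails and two candidates that predict the labels $+1$ and $-1$.

Otherwise put $\vartheta=1/(16\log_2n)$, define $\Delta$ as in A.5, and take $\beta=1/(8\Delta)$. With probability $\vartheta$, a task is a labelled pair $(j,y)$ as before. Otherwise it is a *filler* with a uniform mark in $[0,1]$.

An artifact consists of predictions $\hat y\in\{\pm1\}^B$ and a level in $[0,1]$. It solves $(j,y)$ when $\hat y_j=y$, and it solves a filler when the mark is at most the level. The initial artifact predicts $+1$ everywhere and has level $0$.

By Bernstein's inequality, the following event $E$, determined by $S$, has probability at least $1-n^{-2}$:

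- every block contains at most $2\vartheta n/B$ tasks and has $|T_j|\le\Delta$;
- each interval $(8\Delta(l-1)/n,\,8\Delta l/n]\subseteq[0,1]$, with $l$ an integer, contains more than $2\Delta$ filler marks.

*Sorting.* The $l$-th comparison, between blocks $j$ and $j'$, takes two rounds. First propose setting $(\hat y_j,\hat y_{j'})=(-1,+1)$ and the level to $8\Delta l/n$. On $E$ this is accepted, since it gains more than $2\Delta$ fillers and loses at most $2\Delta$ on the labelled tasks. Then propose reversing both predictions. The margin is exactly $T_j-T_{j'}$.

Merge sort therefore orders the $T_j$ within $2B\log_2B\le N-2$ rounds. For large $C_1$, the level stays below $\frac12$.

On $E$, the labelled tasks contribute at most $8\vartheta\log_2B\le\frac12$ to the churn of these rounds, and the fillers contribute at most $1$. The complement of $E$ contributes at most $Nn^{-2}\le\frac12$ in expectation. Unused rounds resubmit the incumbent, and the final two rounds add at most $2$. So $\mathbb EQ_N\le4$.

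*Cancelling the evidence.* Split the sorted list into consecutive pairs $(j,j')$, and announce which pairs have $\zeta_j=-\zeta_{j'}$. On $E$, the signs are independent given $S$, with odds in $[e^{-1/4},e^{1/4}]$. So each pair qualifies with probability at least $\frac13$.

A qualifying pair is a cluster with entries $+1$ and $-1$. Merge all of them into one cluster $s$ by announcing their relative signs. Then $\mathbb E[|s|\mathbf 1_E]\ge B/4$. Because the pairs are consecutive in sorted order, on $E$ we have
$$|T(s)|\le\sum_{\text{pairs}}|T_j-T_{j'}|\le2\Delta.$$
The posterior odds of the sign of $s$ are $e^{2\beta T(s)}\in[e^{-1/2},e^{1/2}]$.

Finally, submit two artifacts of level $1$ that predict $s_j$ and $-s_j$, respectively, on the support of $s$, and $+1$ elsewhere. Their accuracies differ by $\vartheta|s|\tanh\beta/B$. Each has accuracy at least $1-\vartheta$, while every earlier artifact has accuracy at most $(1+\vartheta)/2$.

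On $E$, when $s\ne0$, the monitor fails to return the better of the two with conditional probability at least $\frac13$. Its expected regret is therefore at least $c\vartheta\beta\ge c\sqrt{N/n}\,/\log^3n$. ∎
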